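# The minimax cost of unknown factor dependence in approximating the false discovery proportion of $t$-tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p$ one-sample $t$-tests share $k$ latent factors, the false discovery proportion can be bounded through the number $V_0$ of rejections that the noise alone would produce. Fan & Han (2017) estimated a version of this bound by plugging in a covariance estimate, with guarantees that require the sample size $n$ to grow. We determine how well $V_0$ can be estimated when $n$, $k$ and the test level are fixed and $p\to\infty$. The model is a Gaussian approximate factor model with pervasive factors, unknown unequal variances and moment bounds. There are at most $s$ signals, where $p^{1/2+\epsilon}\le s\le p$, and they are nearly orthogonal to the loadings. An error of $s$ is trivial, and order $\sqrt p$ is attainable with known loadings and variances. For $n\ge k+2$, the optimal error is $s^ap^{(1-a)/2}$ up to a factor $p^{o(1)}$, with the *random* exponent $a=(2/\pi)\arccos(1-H_t)$. Here $H_t$ is an explicit function of the realized factors, distributed as $\mathrm{Beta}(k/2,(n-k)/2)$ for even $n$. This gives the exact limit of the minimax probability of failure. For $2\le n\le k+1$, no estimator improves on the trivial error by a power of $p$. If $n\ge k+2$ and the standardized loadings and signals are bounded, the optimal error is $p^{1/2+o(1)}$, and we identify the $o(1)$ term to first order.

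**Keywords:** Large-scale multiple testing, false discovery proportion, approximate factor model, dependent $t$ statistics, minimax lower bound, analytic extrapolation

## 1 Introduction

Correlation among test statistics can move the number of false discoveries in one experiment far from its expectation (Efron, 2007). Much of this variation is often due to a few latent factors, so it can be predicted once the factors are estimated. See Leek & Storey (2008) and Friguet, Kloareg & Causeur (2009).

Fan, Han & Gu (2012) made this precise for a known covariance matrix through Principal Factor Approximation (PFA). Since the true nulls cannot be identified, PFA sums null rejection probabilities over all $p$ hypotheses, and so targets an upper bound of the false discovery proportion (FDP). Fan & Han (2017) extended PFA to an unknown covariance matrix. They distinguished two sources of error: the marginal variances, whose estimation turns $z$-tests into dependent $t$-tests, and the leading eigenvalues and eigenvectors. Their bound for approximate factor models contains the terms $(\log p/n)^{1/2}$ and $|\mu^\star|p^{-1/2}$, where $\mu^\star$ is the mean of the $z$ statistics. Their bound for $t$-tests contains the term $n^{-1/2}$.

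Later work allows weaker factors (Wang & Fan, 2017), covariates (Wang, Zhao, Hastie & Owen, 2017) and heavy tails (Fan, Ke, Sun & Zhou, 2019), in each case with $n\to\infty$. Mei & Jiang (2022) studied the variability of the FDP of weakly dependent $t$-tests. Harada (2026) treats non-sparse signals, with guarantees for known loadings and scales. Leek (2011) showed that the factors can be recovered with fixed $n$, although individual loadings and variances cannot. Lower bounds are available for learning an unknown null distribution from one vector of statistics (Cai & Jin, 2010; Roquain & Verzelen, 2022; Kotekal & Gao, 2024). We know of none that measures the cost of learning the dependence from $n$ samples.

There is also a gap on the side of upper bounds. Suppose that there are $p_1$ signals, each of size at least one, and that the number of discoveries is of order $p$. Then $|\mu^\star|p^{-1/2}\ge(p_1/p)^{1/2}$, whereas declaring every discovery false has error $O(p_1/p)$. The bound of Fan & Han therefore does not show that this trivial answer can be beaten.

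This paper gives matching upper and lower bounds for fixed $n$. We work in a Gaussian approximate factor model, with signals nearly orthogonal to the loadings; Section 2.2 lists the conditions. The trivial answer can be beaten by a power of $p$ exactly when $n\ge k+2$. From that point on, the best exponent depends on the realized factors, and we find its distribution. We also show that $z$-tests allow root-$p$ accuracy however slowly $n$ grows. In this setting it is studentization that is expensive, although Fan & Han regarded the eigenvectors as the more important difficulty.

Several of our tools have precedents. Adding noise and extrapolating backwards is the SIMEX idea of Cook & Stefanski (1994). The exponent $(2/\pi)\arcsin(1/x)$ for extrapolating a Laplace transform from $[0,1]$ to $x$ is due to Brown & Grabovsky (2024). Our extrapolation weights follow Carleman (1926) or use Chebyshev polynomials, as in Demanet & Townsend (2019). Lower bounds from nearly invisible perturbations are in the tradition of Donoho & Liu (1991). What is new is the reduction, in both directions, of the FDP problem to extrapolation. Its main obstacle is that the hardest perturbation depends on the realized factors, while the parameters must be chosen independently of them.

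Section 2 sets up the problem, Section 3 presents the results and the estimator, and Section 4 contains the proofs. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the total variation norm of a signed measure. The constant $C$ may change from line to line and never depends on $p$.

## 2 Approximation of FDP with a Fixed Sample Size

Let $X_1,\dots,X_n$ be independent $N_p(\mu,BB^T+\Sigma_u)$ vectors. The $p\times k$ matrix $B$ has rows $b_i^T$, and $\Sigma_u$ has diagonal entries $\sigma_i^2>0$. Put $m=n-1$ and $\mu^\star=\sqrt n\,\mu$. Rotate the $n$ measurements of each variable so that the first coordinate is $\sqrt n$ times their mean. Variable $i$ then becomes

$$
\mathbf x_i=(Z_i,Y_i)=\mu_i^\star\mathbf e+Fb_i+\sigma_i\varepsilon_i\in\mathbb R\times\mathbb R^m. \tag{1}
$$

Here $\mathbf e$ is the first coordinate vector, and the $n\times k$ factor matrix $F$ has independent $N(0,1)$ entries. The $\varepsilon_i$ are jointly normal and independent of $F$, with $\mathrm{cov}(\varepsilon_i,\varepsilon_j)=\Omega_{ij}I_n$, where $\Omega$ is the correlation matrix of $\Sigma_u$.

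Fix a level $t\in(0,1)$, and let $c\sqrt m$ be the upper $t/2$ quantile of the $t_m$ distribution. The two-sided $t$-test rejects $\mu_i=0$ when $g(\mathbf x_i)=1$, where $g(z,\mathbf y)=I(|z|>c|\mathbf y|)$. Define

$$
R=\sum_{i=1}^p g(\mathbf x_i),\qquad V=\sum_{i:\,\mu_i=0}g(\mathbf x_i),\qquad V_0=\sum_{i=1}^p g(\mathbf x_i-\mu_i^\star\mathbf e).
$$

Then $V_0/R$ is an upper bound of $\mathrm{FDP}=V/R$, and $R-V_0$ is a lower bound of the number of true discoveries. For $z$-tests, the numerator of the quantity $\mathrm{FDP}_A$ of Fan & Han is the conditional mean of $V_0$ given the principal factors. For $t$-tests they use a normal approximation, which $V_0$ avoids.

All our results concern $V_0$, not $V$. Since $R$ is observed, an error in $V_0$ converts to the FDP scale on division by $R$.

### 2.1 Impact of the realized factors

Let $n\ge k+2$. Write $W^T$ for the first row of $F$ and $F_1$ for the remaining rows, and put

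$$
u_*=F_1(F_1^TF_1)^{-1}W,\qquad \tau=|u_*|,\qquad H=\frac{\tau^2}{1+\tau^2}.
$$

The variable $H$ is the squared length of the projection of $\mathbf e$ on the column space of $F$. Hence $H\sim\mathrm{Beta}(k/2,(n-k)/2)$.

The contrast $u_*^TY_i$ contains no signal and is unbiased for the factor term $W^Tb_i$ of $Z_i$. So $(u_*^TY_i,Y_i)$ has the null mean $Fb_i$. Its noise variance, however, is inflated by $1+\tau^2$ in one direction. The same factor appears in factor-adjusted tests (Gagnon-Bartsch, Jacob & Speed, 2013). We can thus imitate the null experiment, but only at too high a noise level.

The inflation that matters for the $t$-test turns out to be

$$
\rho(\tau)=\begin{cases}(\tau+c)^2/(1+c^2),& n\text{ odd and }c\tau>1,\\ 1+\tau^2,&\text{otherwise.}\end{cases} \tag{2}
$$

This function is continuous and strictly increasing. Define the *effective leverage* $H_t=1-1/\rho(\tau)$. It equals $H$ when $n$ is even or $H\le1/(1+c^2)$, and is smaller otherwise.

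### 2.2 Parameter classes and minimax risk

Fix $C_0\ge2k+1$ and $\epsilon>0$, and let $s=s_p$ satisfy $p^{1/2+\epsilon}\le s\le p$. We use the following conditions.

- **(A1)** $\|\Omega\|\le C_0$.
- **(A2)** $\lambda_{\min}(B^TB/p)\ge1/C_0$ and $p^{-1}\sum_i(|\mu_i^\star|^4+|b_i|^4+\sigma_i^4)\le C_0$.
- **(A3)** At most $s$ of the $\mu_i$ are nonzero, and $|B^T\mu^\star|\le C_0\sqrt p$.
- **(A4)** $p^{-1}\sum_i|b_i|/\sigma_i\le C_0$.
- **(A4′)** $\max_i(|b_i|+|\mu_i^\star|)/\sigma_i\le C_0$.

Let $\Theta_1$ be the set of $(\mu,B,\Sigma_u)$ satisfying (A1)–(A4), and let $\Theta_2\subset\Theta_1$ be the subset satisfying (A4′).

Condition (A4) is an averaged form of condition (C4) of Fan & Han. The bound on $B^T\mu^\star$ is not among their assumptions. It takes the place of their requirement that $|\mu^\star|p^{-1/2}$ be small. Under (A2), $\sqrt p$ bounds the order of $|B^T\mu^\star|$ when the signals have independent random signs.

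The minimax probability of failure at tolerance $r$ is

$$
\mathcal R(\Theta,r)=\inf_{\widehat V}\sup_{\Theta}P(|\widehat V-V_0|>r),
$$

where estimators may depend on $k$ and $s$. The trivial estimator $\widehat V=R$ has error at most $s$. We ask:

1. How many samples are needed to beat the trivial estimator by a power of $p$?
2. Given enough samples, how close can one come to the error $\sqrt p$ that known dependence allows?

## 3 Main Results

Except in Proposition 1(b), $n$, $k\ge1$ and $t$ are fixed and $p\to\infty$. The range of $s$ is always that of Section 2.2.

### 3.1 Optimal accuracy

**Theorem 1.** *Let $n\ge k+2$. For every $a\in(0,1)$,*

$$
\lim_{p\to\infty}\mathcal R\big(\Theta_1,\ s^ap^{(1-a)/2}\big)=P\{H_t>1-\cos(\pi a/2)\}.
$$

*One estimator attains the limit for all $a$.*

The proof gives a conditional statement. On the event $H_t<1-\cos(\pi a/2)$, our estimator meets the tolerance with probability tending to one. On the opposite event, every estimator fails with probability tending to one under a single prior. In this sense the optimal exponent is the random variable $(2/\pi)\arccos(1-H_t)$.

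For even $n$, the limit is a Beta tail probability that does not depend on $t$, $s$ or $C_0$. With two factors it equals $\{\cos(\pi a/2)\}^{n/2-1}$. For example, take $n=16$ and $s=p$. The limiting probability of failure is $0.088$ at tolerance $p^{3/4}$, and $0.57$ at tolerance $p^{5/8}$.

The dependence on the parity of $n$ is real. For odd $n$, the Fourier transform of $g$ vanishes on an open cone, as in Huygens' principle for the wave equation. When $c\tau>1$, the frequencies that are hardest to recover lie in this cone and do not affect the test.

### 3.2 Bounded standardized loadings and signals

Put $N=\log(s/\sqrt p)$, which is of order $\log p$.

**Theorem 2.** *Let $n\ge k+2$. For every $a>0$,*

$$
\lim_{p\to\infty}\mathcal R\big(\Theta_2,\ \sqrt p\,\exp(aN/\log N)\big)=P\{H_t>\tanh^2(a/2)\}.
$$

*One estimator attains the limit for all $a$.*

Thus $k+2$ samples suffice for error $p^{1/2+o(1)}$ over $\Theta_2$. If $R$ is of order $p$, this is $p^{-1/2+o(1)}$ on the FDP scale, and neither $n^{-1/2}$ nor $|\mu^\star|p^{-1/2}$ appears. Letting $a\downarrow0$ shows that some loss remains: $\mathcal R(\Theta_2,\sqrt p\,(\log p)^C)\to1$ for every $C$.

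Both lower bounds use a vanishing fraction of variables whose $\log\sigma_i$ spread over a range of order $\sqrt{\log p}$. We do not claim the same lower bounds when all $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$.

### 3.3 Required sample size

**Theorem 3.** *If $2\le n\le k+1$, then $\mathcal R(\Theta_1,sp^{-a})\to1$ for every $a>0$. If $n\ge k+2$, then*

$$
\lim_{a\downarrow0}\limsup_{p\to\infty}\mathcal R(\Theta_1,sp^{-a})=0.
$$

One sample is spent on the mean and $k$ on the loadings. A single further degree of freedom is enough for the variances.

### 3.4 Impact of studentization

The next result shows that the losses above come from combining unknown dependence with $t$ statistics.

**Proposition 1.**

*(a) If $B$ and $\sigma_1,\dots,\sigma_p$ are known, then $V_0$ can be estimated with error $O_p(\sqrt p)$, uniformly over $\Theta_1$.*

*(b) Let the parameters be unknown, and replace $g$ by $I(|z|>z_0)$ for a fixed $z_0>0$. If $n=n_p\ge n_0\ge k+2$ with $n_0$ fixed, then*

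$$
\lim_{M\to\infty}\limsup_{p\to\infty}\mathcal R(\Theta_1,M\sqrt p)\le P\{\mathrm{Beta}(k/2,(n_0-k)/2)>1/2\}.
$$

*In particular, the left side is zero if $n_p\to\infty$ at any speed.*

Theorem 4 of Fan & Han concerns $z$-tests with unit marginal variances. Under its conditions, Lemma 1 below shows that $V_0$ and the numerator of $\mathrm{FDP}_A$ differ by $O_p(\sqrt p)$. For parameters that also lie in $\Theta_1$, part (b) therefore removes the terms $(\log p/n)^{1/2}$ and $|\mu^\star|p^{-1/2}$ from the attainable rate.

### 3.5 The estimator

The estimator in Theorems 1 and 2 uses signed measures $\nu$, $K_{j,w}$ and $\kappa$, which are constructed in Lemmas 2–4. Only $\kappa$ differs between the two theorems.

1. Let $(\widehat\lambda_j,\widehat\gamma_j)$ be the eigenpairs of the $m\times m$ matrix $p^{-1}\sum_iY_iY_i^T$, in decreasing order. Compute
$$
\widehat P=\sum_{j\le k}\widehat\gamma_j\widehat\gamma_j^T,\qquad \widehat u=\sum_{j\le k}\frac{\widehat\gamma_j\widehat\gamma_j^T}{\widehat\lambda_j-\widehat\lambda_m}\cdot\frac1p\sum_iZ_iY_i .
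$$
2. Consider the pairs $(P,u)$ in which $P$ is an orthogonal projection of rank $k$ and $Pu=u$. Fix a maximal $p^{-1/2}$-separated set of such pairs, and round $(\widehat P,\widehat u)$ to its nearest member $(P,u)$. Choose a unit vector $\gamma$ with $P\gamma=0$ by a fixed rule.
3. Put $w_1=\rho(|u|)+1/N$ and
$$
A_0(z,\mathbf y)=(u^T\mathbf y,\ \mathbf y-\gamma\gamma^T\mathbf y),\qquad A_1(z,\mathbf y)=(z,\ \mathbf y-\gamma\gamma^T\mathbf y).
$$
For $w\ge w_1$ and $j=0,1$, compute
$$
R_j(w)=\sum_i\iint g\big(A_j\mathbf x_i+h|\gamma^TY_i|\,\mathbf v\big)\,K_{j,w}(d\mathbf v)\,\nu(dh).
$$
4. Set $\displaystyle\widehat V=R+\int_{(0,1]}\{R_0(w_1/x)-R_1(w_1/x)\}\,\kappa(dx)$.

The counts $R_1(w)$ and $R_0(w)$ imitate the experiment with and without its signals, at $w$ times the actual noise variance. Step 4 extrapolates their difference to $w=1$. The true nulls cancel in the mean of this difference, so only the signals contribute extrapolation bias. The estimator is designed to establish the limits, and we have not studied its finite-sample performance.

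## 4 Appendix

We prove Theorems 1 and 2 together. Put

$$
\begin{aligned}
&\text{Case 1 }(\Theta_1):&&J=N,&&\Psi(x)=(2/\pi)\arccos(1/x),\\
&\text{Case 2 }(\Theta_2):&&J=N/\log N,&&\Psi(x)=\operatorname{arccosh}(2x-1).
\end{aligned}
$$

Both theorems state that $\mathcal R(\Theta,\sqrt p\,e^{aJ})\to P\{\Psi(\rho(\tau))>a\}$. The variable $\Psi(\rho(\tau))$ has a continuous distribution. Below, $\varepsilon\sim N(0,I_n)$ and $\mathrm i=\sqrt{-1}$.

### 4.1 Upper bounds

**Lemma 1.** *For square integrable $\psi_i$, we have $\mathrm{var}\{\sum_i\psi_i(\varepsilon_i)\}\le\|\Omega\|\sum_i\mathrm{var}\,\psi_i(\varepsilon_i)$.*

**Proof of Lemma 1:** Let $\psi_{i,\alpha}$ be the coefficients of $\psi_i$ in the orthonormal Hermite basis. The variance equals $\sum_{\alpha\ne0}\sum_{i,j}\Omega_{ij}^{|\alpha|}\psi_{i,\alpha}\psi_{j,\alpha}$, where $|\alpha|$ is the total degree. Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence every positive integer entrywise power of $\Omega$ has norm at most $\|\Omega\|$. ∎

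The next lemma turns one residual degree of freedom into $n+2$. Here $\chi_d$ is the square root of a $\chi^2_d$ variable.

**Lemma 2.** *There is a signed measure $\nu$ on $(0,\infty)$ with $\|\nu\|\le N^C$ and*

$$
\Big\|\int\mathrm{Law}(h\chi_1)\,\nu(dh)-\mathrm{Law}(\chi_{n+2})\Big\|\le C/p.
$$

**Proof of Lemma 2:** The characteristic function of $\log\chi_d$ is

$$
M_d(\omega)=2^{\mathrm i\omega/2}\,\Gamma((d+\mathrm i\omega)/2)/\Gamma(d/2).
$$

By Stirling's formula, $M_{n+2}/M_1$ and its derivative grow polynomially, while $M_{n+2}$ and its derivative are $O(e^{-|\omega|/2})$.

Take a smooth even function $\theta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\nu$ have, in the variable $\log h$, the density with Fourier transform $\theta(\omega/(2\log p))M_{n+2}(\omega)/M_1(\omega)$. In the same variable, the approximation error has transform $\{\theta(\omega/(2\log p))-1\}M_{n+2}(\omega)$. Both claims follow from $\|f\|_{L^1}\le C(\|\widehat f\|_{L^2}+\|\widehat f\,'\|_{L^2})$. ∎

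**Lemma 3.** *Let $A_0$, $A_1$ and $w_1$ be as in Section 3.5, with $|u|\le C$. For $j=0,1$ and $w\ge w_1$, there is a signed measure $K_{j,w}$ on $\mathbb R^n$ with $\|K_{j,w}\|\le N^C$ such that, for all $\xi\in\mathbb R^n$,*

$$
\int Eg(\xi+A_j\varepsilon+\chi_{n+2}\mathbf v)\,K_{j,w}(d\mathbf v)=Eg(\xi+\sqrt w\,\varepsilon),
$$

*where $\chi_{n+2}$ is independent of $\varepsilon$.*

**Proof of Lemma 3:** Let $U$ consist of the first $n$ coordinates of a uniform point on the unit sphere of $\mathbb R^{n+2}$, so that $\chi_{n+2}U\sim N(0,I_n)$. If $w\ge\|A_j\|^2$, take the law of $(wI-A_jA_j^T)^{1/2}U$. Since $\|A_1\|=1$ and $\|A_0\|^2\le1+|u|^2$, the only remaining case is

$$
j=0,\qquad n\text{ odd},\qquad c|u|>1,\qquad w_1\le w<1+|u|^2.
$$

Write frequencies as $\eta=(\eta_0,\eta_1)\in\mathbb R\times\mathbb R^m$. We first show that $\widehat g$ is supported in $\mathcal C=\{|\eta_1|\ge c|\eta_0|\}$. Integrate over $z$, and then use the Fourier transform of $e^{-\zeta|\mathbf y|}$. This shows that the transform of $e^{-\delta|\mathbf y|}(1-g)$ is

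$$
C\eta_0^{-1}\,\mathrm{Im}\{\zeta(\zeta^2+|\eta_1|^2)^{-n/2}\},\qquad \zeta=\delta-\mathrm ic\eta_0 .
$$

Off $\mathcal C$, both factors inside the braces become purely imaginary as $\delta\downarrow0$, because $n$ is odd. The transform therefore tends to zero locally uniformly there, which proves the claim.

The function $(|u|+y)^2/(1+y^2)$ decreases for $y\ge1/|u|$. So on $\mathcal C$,

$$
|A_0^T\eta|^2\le(|u||\eta_0|+|\eta_1|)^2\le\rho(|u|)|\eta|^2 .
$$

Hence $q(\eta)=w|\eta|^2-|A_0^T\eta|^2\ge|\eta|^2/N$ on $\mathcal C$. Take a smooth $\theta\ge1/4$ that is constant on $(-\infty,0]$ and satisfies $\theta(y)=y$ for $y\ge1/2$. Put $\widetilde q=N^{-1}|\eta|^2\theta(Nq/|\eta|^2)$. It is positive away from zero and equals $q$ near $\mathcal C\setminus\{0\}$.

Let $\varphi(y)=E\cos(yU_1)$. This Bessel-type function is smooth in $y^2$, and it and its derivatives are $O(y^{-(n+1)/2})$ at infinity. For $l\le(n+1)/2$, the derivatives of order $l$ of $\varphi(\widetilde q^{1/2})$ are therefore bounded by $N^C|\eta|^{-(n+1)/2}$ when $|\eta|\ge1$, and by $N^C(1+|\eta|^{2-l})$ when $|\eta|\le1$. So $\varphi(\widetilde q^{1/2})$ has $L^2$ Sobolev norm of order $(n+1)/2$ at most $N^C$. As this order exceeds $n/2$, it is the transform of a real function of $L^1$ norm at most $N^C$. Take that function as the density of $K_{0,w}$.

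Scaling $K_{0,w}$ by $\chi_{n+2}$ gives the transform $e^{-\widetilde q/2}$. The two sides of the lemma thus differ by $(g*D)(\xi)$, where $D\in L^1$ and $\widehat D$ vanishes at zero and near $\mathcal C\setminus\{0\}$. The bounded continuous function $g*D$ has spectrum in $\{0\}$, so it is constant. Since $\int D=0$, the convolution of $D$ with $N(0,TI_n)$ tends to zero in $L^1$ as $T\to\infty$. The constant is therefore zero. ∎

**Lemma 4.** *Put $f_\xi(x)=Eg(\xi+(w_1/x)^{1/2}\varepsilon)$. There is a signed measure $\kappa$ on $(0,1]$ such that*

$$
\|\kappa\|+e^N\sup_\xi\Big|f_\xi(w_1)-\int f_\xi\,d\kappa\Big|\le\exp\{J(\Psi(w_1)+o(1))\},
$$

*uniformly for $w_1$ in compact subsets of $(1,\infty)$. The supremum is over $\mathbb R^n$ in Case 1, and over any fixed ball in Case 2.*

**Proof of Lemma 4:** *Case 1.* The Gaussian integral defining $f_\xi$ is analytic for $\mathrm{Re}\,x>0$. Taking absolute values inside it gives $|f_\xi(x)|\le(|x|/\mathrm{Re}\,x)^{n/2}$.

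Put $\beta=1+1/N$ and $\zeta_0=\arcsin(w_1^{-\beta})$. On the strip $0<\mathrm{Re}\,\zeta<\pi/2$, the point $x(\zeta)=(\sin\zeta)^{-1/\beta}$ satisfies $|\arg x|\le\pi/(2\beta)$. Hence $|f_\xi(x(\zeta))|\le(N+1)^{n/2}$. By Poisson's formula, $f_\xi(w_1)$ is the boundary integral of

$$
f_\xi(x(\zeta))\,e^{2N(\zeta-\zeta_0)/\pi}
$$

against harmonic measure at $\zeta_0$.

On the right edge, $x(\zeta)\in(0,1]$ and the exponential has modulus $e^{N\Psi(w_1^\beta)}$. The real part of this contribution defines $\kappa$. On the left edge, the modulus is smaller by the factor $e^{-N}$, which bounds the error.

*Case 2.* Since $g$ is even and scale invariant,

$$
f_\xi(x)=e^{-x|\xi|^2/(2w_1)}E\big[g(\varepsilon)\cosh\{(x/w_1)^{1/2}\xi^T\varepsilon\}\big].
$$

This is entire and bounded by $e^{|x||\xi|^2}$. Let $d=\lceil N/(\log N-\sqrt{\log N})\rceil$, so that $d/J\to1$. Let $\int f\,d\kappa$ be the value at $w_1$ of the polynomial interpolating $f$ at the $d$ Chebyshev nodes of $[0,1]$.

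The Lebesgue constant of these nodes is at most $Cd$. By the extremal growth of the Chebyshev polynomial $T_{d-1}$,

$$
\|\kappa\|\le Cd\,T_{d-1}(2w_1-1)\le Cd\,e^{d\Psi(w_1)}.
$$

Cauchy's estimate on circles of radius $d$ bounds the interpolation remainder by $(C/d)^d$. This is at most $e^{-N}$ for large $p$. ∎

**Proof of the upper bounds in Theorems 1 and 2:** Condition on $F$ in a compact set on which $F_1$ has rank $k$ and $W\ne0$. Such sets have probability arbitrarily close to one. All bounds below are uniform over this set and the parameter class.

Put $G=F_1(B^TB/p)F_1^T$. By Lemma 1, (A1)–(A3) and $F_1^Tu_*=W$,

$$
\frac1p\sum_iY_iY_i^T=G+\Big(\frac1p\sum_i\sigma_i^2\Big)I_m+O_p(p^{-1/2}),\qquad \frac1p\sum_iZ_iY_i=Gu_*+O_p(p^{-1/2}).
$$

The matrix $G$ has rank $k<m$, and its nonzero eigenvalues are bounded away from zero and infinity. Let $P_*$ be the projection on its range. It follows that

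$$
\|P-P_*\|+|u-u_*|=O_p(p^{-1/2}). \tag{3}
$$

We now use Le Cam's discretization device. A ball of radius $Cp^{-1/2}$ contains a bounded number of the candidates in Step 2. By a union bound, it suffices to treat a nonrandom $(P,u)$ within $Cp^{-1/2}$ of $(P_*,u_*)$.

For such a pair, $\widehat V-V_0=\sum_i\psi_i(\mathbf x_i)$ for nonrandom functions $\psi_i$. By Lemmas 2–4, there is a bound

$$
K=\exp\{J(\Psi(\rho(\tau))+o(1))\}
$$

for both $\sup|\psi_i|$ and the left side of Lemma 4. Powers of $N$ are absorbed in $K$. By Lemma 1, the sum has standard deviation at most $CK\sqrt p$.

To bound its mean, note that $|\gamma^TF_1b_i|=|\gamma^T(P_*-P)F_1b_i|$. Hence $|A_0Fb_i-Fb_i|\le Cp^{-1/2}|b_i|$. Replacing $Fb_i$ by $A_0Fb_i$ in (1) changes the law of $\mathbf x_i$ by at most $Cp^{-1/2}|b_i|/\sigma_i$ in total variation. By (A4), the total effect on the mean is at most $CK\sqrt p$.

After this replacement, $\mathbf x_i/\sigma_i=\xi_1+\varepsilon_i$, where

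$$
\xi_0=A_0Fb_i/\sigma_i,\qquad \xi_1=\xi_0+\mu_i^\star\mathbf e/\sigma_i .
$$

We have $A_j\xi_1=\xi_j$ for $j=0,1$. Moreover, $|\gamma^TY_i|/\sigma_i$ is distributed as $\chi_1$ and is independent of $A_j\mathbf x_i$. Scale invariance of $g$ and Lemmas 2 and 3 give

$$
E\psi_i=\Big\{\int f_{\xi_0}d\kappa-f_{\xi_0}(w_1)\Big\}-\Big\{\int f_{\xi_1}d\kappa-f_{\xi_1}(w_1)\Big\}+O(K/p).
$$

For a true null, the two braces cancel. For a signal, each is at most $Ke^{-N}$ in absolute value by Lemma 4. In Case 2 this uses (A4′) to bound $\xi_0$ and $\xi_1$.

Since $se^{-N}=\sqrt p$, we obtain $\widehat V-V_0=O_p(K\sqrt p)$. The tolerance $\sqrt p\,e^{aJ}$ is therefore met with probability tending to one whenever $\Psi(\rho(\tau))<a$. ∎

**Proof of Proposition 1:** (a) Let $\widehat F=\sum_i\mathbf x_ib_i^T(B^TB)^{-1}$. By (A1)–(A3), $\widehat F-F=O_p(p^{-1/2})$. The function $\bar g(\xi)=Eg(\xi+\varepsilon)$ is Lipschitz. By (A4), $\sum_i\bar g(\widehat Fb_i/\sigma_i)$ is within $O_p(\sqrt p)$ of $E(V_0\mid F)$. By Lemma 1, so is $V_0$.

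(b) The target does not involve $Y_i$, so we may keep only $n_0-1$ of its coordinates. On the event $H<1/2$ we have $\tau<1$, and (3) gives $|u|<1$ with probability tending to one. Put $\mathbf v=u+(1-|u|^2)^{1/2}\gamma$, which is a unit vector, and let $\widehat V=\sum_iI(|\mathbf v^TY_i|>z_0)$.

For a nonrandom candidate as above, $\mathbf v^TY_i$ is conditionally normal with variance $\sigma_i^2$. Its mean is within $Cp^{-1/2}|b_i|$ of $W^Tb_i$. By (A4) and Lemma 1, both the mean and the standard deviation of $\widehat V-V_0$ are $O(\sqrt p)$. ∎

### 4.2 A prior that does not depend on the factors

Describe one variable by $\vartheta=(\alpha,\beta,\varsigma)\in\mathbb R\times\mathbb R^k\times\mathbb R$, where $(\mu^\star,b,\sigma)=e^\varsigma(\alpha,\beta,1)$. Given $F$, let $\phi_\vartheta$ be the density of its observation (1). Put

$$
\Pi(\vartheta)=Eg(F\beta+\varepsilon),\qquad v(\vartheta)=\mu^\star b=e^{2\varsigma}\alpha\beta .
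$$

For a signed measure $\Delta$, write $\Delta(f)=\int f\,d\Delta$ and $\phi_\Delta=\int\phi_\vartheta\,\Delta(d\vartheta)$. Let

$$
\ell=\sqrt{\log p},\qquad \mathcal B=[-\Lambda,\Lambda]^{k+1}\times[-4\ell,4\ell],
$$

where $\Lambda=\log p$ in Case 1 and $\Lambda=1$ in Case 2. From now on, constants may depend on $F$.

**Lemma 5.** *Let $n\ge2$. In each case there is a prior, independent of $F$, under which the parameter class has probability tending to one, and which has the following property. Fix $F$ and $r_p$ with $r_p/\sqrt p\to\infty$. Suppose that signed measures $\Delta=\Delta_{p,F}$ satisfy*

1. *$\|\Delta\|\le C$, $\Delta(1)=0$, $\Delta(v)=0$ and $\int_{\mathcal B^c}(1+|v|)\,d|\Delta|=O(p^{-3})$;*
2. *$|\phi_\Delta(\mathbf x)|\le Ce^{-N}|\mathbf x|^{-1/2}$;*
3. *$\ell^{-1}\log\{s|\Delta(\Pi)|/r_p\}\to\infty$.*

*Then, under this prior, $P(|\widehat V-V_0|\le r_p\mid F)\to0$ for every sequence of estimators.*

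**Proof of Lemma 5:** The idea is to move every such $\Delta$ onto one fixed grid, and to randomize all the weights of that grid.

*Step 1: the grid.* Partition $\mathcal B$ into congruent boxes with sides between $e^{-\ell}/2$ and $e^{-\ell}$. In each box, place the product grid with $\lceil8\ell\rceil$ Chebyshev nodes per coordinate. The resulting nodes $\vartheta_1,\dots,\vartheta_M$ do not depend on $F$, and $M\le e^{C\ell}$. Symmetry in $\alpha$ gives $\sum_jv(\vartheta_j)=0$.

Let $d_j$ be the integral against $\Delta$, over the box containing $\vartheta_j$, of the Lagrange basis polynomial of $\vartheta_j$. Put $\Delta'=\sum_jd_j\delta_{\vartheta_j}$. The bound on Lebesgue constants gives $\sum_j|d_j|\le(\log p)^C$.

Consider the functions $1$, $v$, $\Pi$ and $\vartheta\mapsto\int\psi\phi_\vartheta$ with $|\psi|\le1$. Each extends analytically to the complex ball of radius $1/(C\Lambda)$ about any $\vartheta_0\in\mathcal B$, and is bounded there by $p$ for large $p$. To see this for the last function, write $\xi=\alpha\mathbf e+F\beta$ and substitute $\mathbf x=e^{\varsigma_0}(\xi_0+\mathbf z)$. Then $e^{-\varsigma}\mathbf x-\xi=e^{\varsigma_0-\varsigma}\mathbf z+O(1)$, so the integrand is bounded by $Ce^{-|\mathbf z|^2/4}$. The same bound applies to $\Pi$.

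On each box, Taylor polynomials of degree below $\lceil8\ell\rceil$ therefore approximate these functions to within $Cp(C\Lambda e^{-\ell})^{8\ell}=O(p^{-6})$. Interpolation reproduces those polynomials. Together with condition 1, this gives

$$
\|\phi_{\Delta'}-\phi_\Delta\|_{L^1}+|\Delta'(1)|+|\Delta'(v)|+|\Delta'(\Pi)-\Delta(\Pi)|=O(p^{-3}). \tag{4}
$$

*Step 2: the prior.* Put $Q=e^{5\ell}$. Define a law $G_0$ with $\mu^\star=0$ as follows. With probability $Q^{-5}$, take $b=0$ and $\sigma=Q$. Otherwise take $\sigma=1$, and let $b$ be a uniformly chosen coordinate vector of $\mathbb R^k$. Call a variable of the second kind ordinary.

Draw $\omega$ uniformly from the symmetric convex body

$$
\mathcal K=\Big\{\omega\in[-1,1]^M:\ \Big|\sum_j\omega_jv(\vartheta_j)\Big|\le1/p\Big\}.
$$

Take $\Omega=I_p$, and draw the parameters of the $p$ variables independently from

$$
G_\omega=G_0+\frac{s}{pQ^5M}\sum_{j=1}^M(1+\omega_j)(\delta_{\vartheta_j}-G_0).
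$$

The expected number of signals is at most $2sQ^{-5}$. A variable is non-ordinary with probability at most $3Q^{-5}$, and in that case $|\mu^\star|$, $|b|$, $\sigma$ and $|b|/\sigma$ are at most $Q$. Such variables contribute $o_p(1)$ to the averages in (A2) and (A4). The ordinary variables give $B^TB/p\to I_k/k$ in probability. Given $\omega$, the vector $B^T\mu^\star$ has mean of length at most one and total variance at most $2p/Q$. In Case 2, the ratio in (A4′) is at most $1+\sqrt k$. The parameter class therefore has probability tending to one.

*Step 3: an undetectable shift.* Put $\eta=Q^{-n-3}/M$ and $d=(d_1,\dots,d_M)$. Fix a positive integer $l$, and let $\omega'=\omega+l\eta d$. By (4), $d\in(\log p)^C\mathcal K$. Thus $l\eta d\in\epsilon_p\mathcal K$ with $\epsilon_p=o(1/M)$.

By convexity, $\omega'\in\mathcal K$ whenever $\omega\in(1-\epsilon_p)\mathcal K$. This event has probability $(1-\epsilon_p)^M\to1$. In particular, the laws of $\omega$ and $\omega'$ differ by $o(1)$ in total variation.

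On this event, (4) and Gaussian tail bounds give $\phi_{G_{\omega'}}-\phi_{G_\omega}=D_1+D_2$, where

$$
D_1=\frac{l\eta s}{pQ^5M}\,\phi_\Delta\,I(|\mathbf x|\le Q),\qquad \|D_2\|_{L^1}=O(p^{-3}).
$$

The component with $\sigma=Q$ ensures that $\phi_{G_\omega}\ge Q^{-n-5}/C$ on $\{|\mathbf x|\le Q\}$. For densities $f$ and $f'$, we have $(\sqrt f-\sqrt{f'})^2\le\min\{(f-f')^2/f,\ |f-f'|\}$. By condition 2, the squared Hellinger distance is therefore at most

$$
\int\Big(\frac{4D_1^2}{\phi_{G_\omega}}+2|D_2|\Big)\le\frac{C\eta^2Q^{2n+4}}p+O(p^{-3})=o(1/p).
$$

Given $(F,\omega)$, the $p$ observations are independent with density $\phi_{G_\omega}$. Hence, given $F$, the laws of $(\omega,\text{data})$ and $(\omega',\text{data})$ differ by $o(1)$ in total variation.

*Step 4: conclusion.* Given $(F,\omega)$, the count $V_0$ is binomial with mean $T(\omega)=pG_\omega(\Pi)$. So $|V_0-T(\omega)|\le r_p$ with probability tending to one. Also $T(\omega')=T(\omega)+lD$, where

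$$
D=\frac{s\eta}{Q^5M}\{\Delta(\Pi)+O(p^{-3})\}
$$

does not depend on $\omega$ or $l$. Since $Q^5M/\eta\le e^{C\ell}$, condition 3 gives $|D|/r_p\to\infty$.

The events $\mathcal E_l=\{|\widehat V-T(\omega)-lD|\le2r_p\}$ are thus disjoint for large $p$. Step 3 gives $P(\mathcal E_l\mid F)=P(\mathcal E_0\mid F)+o(1)$ for every fixed $l$. This forces $P(\mathcal E_0\mid F)\to0$. ∎

### 4.3 Lower bounds

Let $n\ge k+2$, and fix $F$ with $F_1$ of rank $k$, $\tau>0$ and $c\tau\ne1$. These conditions hold almost surely. Put $\beta_*=(F_1^TF_1)^{-1}W/\tau$, so that $F\beta_*=(\tau,u_*/\tau)$.

Let $\Delta_1$ be a finite symmetric signed measure on $\mathbb R$, and put

$$
L(x)=\int e^{-x\lambda^2/2}\,\Delta_1(d\lambda).
$$

Let $\Delta$ be the image of $\Delta_1\otimes N(0,1)$ under

$$
(\lambda,\varsigma)\mapsto\vartheta=(-\lambda\tau,\ \lambda\beta_*,\ \varsigma). \tag{5}
$$

Here the signal cancels the factor term of $Z$. The standardized observed mean is $\lambda(0,u_*/\tau)$, whereas the standardized null mean is $\lambda(\tau,u_*/\tau)$. The next two lemmas show that the data depend on $L$ only through $[0,1]$, while the target depends on it up to $\rho(\tau)$.

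**Lemma 6.** *Under (5), $|\phi_\Delta(\mathbf x)|\le C|\mathbf x|^{-1/2}\sup_{[0,1]}|L|$.*

**Proof of Lemma 6:** Let $h$ be the cosine of the angle between $\mathbf x$ and $(0,u_*)$, and put $r=|\mathbf x|e^{-\varsigma}$. By symmetry of $\Delta_1$,

$$
\phi_\Delta(\mathbf x)=C\iint e^{-n\varsigma-\varsigma^2/2}\,e^{-(r^2+\lambda^2)/2}\cosh(\lambda hr)\,d\varsigma\,\Delta_1(d\lambda).
$$

Put $\zeta=1/2+\mathrm i\omega$. Fourier inversion gives

$$
e^{-n\varsigma-\varsigma^2/2}=\int\theta(\omega)(r/|\mathbf x|)^\zeta\,d\omega,\qquad |\theta(\omega)|=Ce^{-\omega^2/2}.
$$

We change variables from $\varsigma$ to $r$ and use the identity

$$
\int_0^\infty r^{\zeta-1}e^{-r^2/2}\cosh(zr)\,dr=\frac{\sqrt\pi\,2^{\zeta/2-1}}{\Gamma((1-\zeta)/2)}\int_0^1y^{\zeta/2-1}(1-y)^{-(1+\zeta)/2}e^{yz^2/2}\,dy .
$$

It holds because, on both sides, the coefficient of $(z^2/2)^j/j!$ is $\sqrt\pi\,2^{\zeta/2-1}\Gamma(j+\zeta/2)/\Gamma(j+1/2)$.

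Take $z=\lambda h$. Integration over $\lambda$ then produces $L(1-yh^2)$. Since $1/|\Gamma((1-\zeta)/2)|\le Ce^{|\omega|}$, all the integrals converge absolutely, and

$$
|\phi_\Delta(\mathbf x)|\le C|\mathbf x|^{-1/2}\int e^{|\omega|-\omega^2/2}\,d\omega\int_0^1\{y(1-y)\}^{-3/4}\,|L(1-yh^2)|\,dy .\qquad∎
$$

**Lemma 7.** *Let $\Pi_\lambda=Eg(\lambda(\tau,u_*/\tau)+\varepsilon)$. There is an integrable function $\varpi$ on $(0,\rho(\tau))$ such that*

$$
\Pi_\lambda-\Pi_0=\int_0^{\rho(\tau)}\frac{e^{-x\lambda^2/2}-1}{x}\,\varpi(x)\,dx\qquad(\lambda\in\mathbb R).
$$

*It is continuous and nowhere zero on some interval $(\rho(\tau)-\delta,\rho(\tau))$.*

**Proof of Lemma 7:** Apply Fourier inversion to $(Z^2-c^2|Y|^2)/2$, where $(Z,Y)=\lambda(\tau,u_*/\tau)+\varepsilon$. This gives

$$
\Pi_\lambda-\Pi_0=\frac1\pi\,\mathrm{Im}\int_0^\infty\frac{e^{-x\lambda^2/2}-1}{(1-\mathrm i\omega)^{1/2}(1+\mathrm ic^2\omega)^{m/2}}\,\frac{d\omega}\omega,\qquad x=\frac{\mathrm ic^2\omega}{1+\mathrm ic^2\omega}-\frac{\mathrm i\tau^2\omega}{1-\mathrm i\omega}.
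$$

Substitute $\zeta=-(1+\mathrm ic^2\omega)/(1-\mathrm i\omega)$, which runs from $-1$ to $c^2$ in the lower half-plane. Then

$$
x=\frac{(1+\zeta)(\tau^2+c^2/\zeta)}{1+c^2},
$$

and, with principal branches,

$$
\Pi_\lambda-\Pi_0=\frac{(1+c^2)^{1-n/2}}\pi\,\mathrm{Im}\int_{-1}^{c^2}(c^2-\zeta)^{-1/2}\Big(1-\frac{c^2}\zeta\Big)^{m/2}\,\frac{e^{-x\lambda^2/2}-1}{1+\zeta}\,d\zeta. \tag{6}
$$

The integrand is analytic in the lower half-plane. It is continuous up to the real axis except at zero, since $m\ge2$ and $x$ vanishes at $\zeta=-1$. We may therefore deform the path into three pieces:

- the real segment from $-1$ to $-c/\tau$;
- the lower semicircle $|\zeta|=c/\tau$;
- the real segment from $c/\tau$ to $c^2$.

Along this path, $x$ is real and strictly increasing. Its values at the successive endpoints are

$$
0,\qquad\frac{(\tau-c)^2}{1+c^2},\qquad\frac{(\tau+c)^2}{1+c^2},\qquad1+\tau^2 .
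$$

Since $x/(1+\zeta)$ is bounded on the path, changing variables to $x$ gives the representation with an integrable $\varpi$ on $(0,1+\tau^2)$.

It remains to find the right end of its support. On the last segment there are three possibilities.

- If $c\tau<1$, then $\zeta>c^2$. The first factor in the integrand of (6) is imaginary and the second is real, so $\varpi\ne0$ in the interior.
- If $c\tau>1$ and $n$ is even, then $0<\zeta<c^2$ and $m$ is odd. The first factor is real and the second is imaginary, so again $\varpi\ne0$.
- If $c\tau>1$ and $n$ is odd, both factors are real and the segment contributes nothing. On the semicircle, their product tends to a nonzero real number as $\zeta\to c/\tau$, while the tangent becomes vertical. Hence $\varpi\ne0$ just to the left of $(\tau+c)^2/(1+c^2)$.

These endpoints agree with (2). ∎

**Proof of the lower bounds in Theorems 1 and 2:** Fix $F$ as above with $\Psi(\rho(\tau))>a$. We choose $\Delta_1$ so that $L=e^{-N}S$, with $S$ as follows. The constant $\delta\in(0,1)$ will be taken small, depending on $F$ and $a$.

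*Case 1.* Let

$$
S(x)=\frac{x^2}{(1+x)^4}\cosh\Big(\frac{2N}\pi\arccos\frac{1+\delta}{x+\delta}\Big).
$$

Since $\cosh$ is even, the last factor is analytic throughout $\mathrm{Re}\,x>-\delta$. Its modulus is at most $e^N$ there, because $0\le\mathrm{Re}\arccos z\le\pi/2$ for $\mathrm{Re}\,z>0$. On $[0,1]$ the arccosine is purely imaginary, so the modulus is at most one.

Thus $|L(x)|\le C(1+|x|)^{-2}$ on $\mathrm{Re}\,x\ge-\delta/2$. Laplace inversion along the boundary line gives $L(x)=\int_0^\infty e^{-xy}f(y)\,dy$, with $f$ real and $|f(y)|\le Ce^{-\delta y/2}$. Let $\Delta_1$ be the symmetric signed measure under which $\lambda^2/2$ has density $f$. Locally uniformly on $[1,\infty)$,

$$
J^{-1}\log S(x)\to\widetilde\Psi(x):=\Psi\Big(\frac{x+\delta}{1+\delta}\Big).
$$

Choose $\delta$ so that $\widetilde\Psi(\rho(\tau))>a$.

*Case 2.* Put $d=\lfloor J\rfloor$ and

$$
\psi(x)=\frac{1-e^{-\delta x/d}}{1-e^{-\delta/d}},\qquad S=\psi^2\,T_d(2\psi-1).
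$$

This is a polynomial of degree $d+2$ in $e^{-\delta x/d}$. The absolute values of its coefficients sum to at most $(Cd)^{d+2}$, which is below $e^N$ for large $p$. So $L$ comes from a symmetric $\Delta_1$ with $\|\Delta_1\|\le1$, supported on $\{\lambda^2\le6\delta\}$. Choose $\delta$ so that the points (5) have $|\alpha|\le1$ and $|\beta|\le1$. Since $\psi(x)\to x$, we have $J^{-1}\log S\to\widetilde\Psi:=\Psi$ locally uniformly on $[1,\infty)$.

*Both cases.* We have $S(0)=S'(0)=0$, $|S(x)|\le Cx$ on $[0,1]$, and $S>0$ on $[1,\infty)$.

The first property gives $\Delta(1)=0$ and $\Delta(v)=0$. The region $|\varsigma|>4\ell$ contributes $O(p^{-7})$ to the tail integral in Lemma 5. The rest of $\mathcal B^c$ contributes $O(e^{-(\log p)^2/C})$ in Case 1, and nothing in Case 2. So condition 1 holds. Condition 2 follows from Lemma 6.

By Lemma 7 and Fubini's theorem,

$$
s\,\Delta(\Pi)=\sqrt p\int_0^{\rho(\tau)}\frac{S(x)}x\,\varpi(x)\,dx .
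$$

Take a left neighbourhood of $\rho(\tau)$ in $(1,\rho(\tau))$ on which $\varpi$ has a fixed strict sign. Its contribution to the integral has absolute value $\exp\{J(\widetilde\Psi(\rho(\tau))+o(1))\}$. Since $\widetilde\Psi$ is strictly increasing with $\widetilde\Psi(1)=0$, the rest is exponentially smaller in $J$. Hence

$$
s|\Delta(\Pi)|=\sqrt p\,\exp\{J(\widetilde\Psi(\rho(\tau))+o(1))\}.
$$

As $J/\ell\to\infty$, condition 3 holds with $r_p=\sqrt p\,e^{aJ}$.

Lemma 5 thus applies to almost every $F$ with $\Psi(\rho(\tau))>a$, always with the same prior. By dominated convergence, the failure probability of any sequence of estimators under this prior has lower limit at least $P\{\Psi(\rho(\tau))>a\}$. The prior gives the parameter class probability $1-o(1)$, so the same bound holds for $\mathcal R$. ∎

**Proof of Theorem 3:** The second assertion follows from Theorem 1, since $H_t<1$ almost surely.

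For the first, $m\le k$, so $F_1$ has rank $m$ almost surely. Let $F_1^+$ be its Moore–Penrose inverse, and put $u=(F_1^+)^TW$. For $y\in\{0,1/3,2/3\}$, let $\Delta^{(y)}$ be the law of $\vartheta$ when

$$
\sigma^2=1-y,\qquad b=\sqrt y\,F_1^+\xi_1,\qquad\mu^\star=\sqrt y\,(\xi_0-u^T\xi_1),\qquad(\xi_0,\xi_1)\sim N(0,I_n).
$$

The mean vector in (1) is $\sqrt y\,(\xi_0,\xi_1)$, so the observation has law $N(0,I_n)$ for each $y$. Moreover, $\Delta^{(y)}(v)$ is linear in $y$, and $\vartheta$ has Gaussian tails. Therefore

$$
\Delta=\Delta^{(0)}-2\Delta^{(1/3)}+\Delta^{(2/3)}
$$

has $\phi_\Delta=0$, and satisfies conditions 1 and 2 of Lemma 5 in Case 1.

The number $\Delta^{(y)}(\Pi)$ is the rejection probability for the nondegenerate normal vector $\sqrt y\,(u^T\xi_1,\xi_1)+\sqrt{1-y}\,\varepsilon$. It is a real analytic function of $|u|$. It equals $t$ for $y=0$, and tends to one as $|u|\to\infty$ for $y>0$. Thus $\Delta(\Pi)$ is analytic in $|u|$ and tends to $t-1\ne0$, so its zeros are isolated.

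Since $|u|$ has a continuous distribution, $\Delta(\Pi)$ is almost surely a nonzero number that does not depend on $p$. Condition 3 then holds for $r_p=sp^{-a}$ with $0<a<\epsilon$. Lemma 5 and dominated convergence prove the claim for these $a$, and larger $a$ follow by monotonicity. ∎
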